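# How Far from Bayes' Rule Does Cohomology Guarantee a Shared Prior?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biesel, McSwiggen, Theodosopoulos and Titelbaum showed that vanishing first cohomology of the overlap complex is the condition under which pairwise compatible Bayesian agents must share a prior. They asked what happens when agents have different update rules. We study this question for positive credences on finite spaces. Each agent minimizes a steep separable Bregman divergence, possibly state-dependent, and two agents are compatible if they agree within their overlap whatever its probability is taken to be. We prove that the cohomological criterion survives two rules but not three, and three non-Bayesian agents but not four. For $n$ agents, the largest bi-Lipschitz deviation from Bayes' rule that it always tolerates is $2^{-\Theta(n^2)}$. The counterexamples have real-analytic rules and acyclic overlap complexes. Once three rules are allowed, no computable condition on the complex can replace cohomology as an exact criterion.

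## 1. Introduction and motivation

If every two members of a group can reconcile their beliefs, could all of them have started from the same beliefs? And how much does the answer depend on their all learning in exactly the same way?

Let a finite set $I$ index the agents. Agent $i$ has evidence $A_i$, a subset of a state space $A$, and a credence function $P_i$ on $A_i$. An *ur-prior* is a distribution on $A$ from which each $P_i$ arises by updating on $A_i$. For Bayesian agents, Biesel, McSwiggen, Theodosopoulos and Titelbaum [3] showed that pairwise compatibility guarantees an ur-prior precisely when the *overlap complex* $\mathcal X$ satisfies $H^1(\mathcal X,\mathbb R)=0$. In closing, they asked about agents with different update rules and suggested that cohomological methods might extend to them.

We determine how far their criterion extends within one broad class of rules. Throughout, $A$ is finite and each $P_i$ is positive on $A_i$. A rule measures the probability of each state $x$ on a scale $\varphi_x$, and it updates by shifting all surviving states equally on their scales. Bayes' rule is the case $\varphi_x=\log$. A rule is *$\varepsilon$-Bayesian* if increments of its scales are within a factor $e^{\pm\varepsilon}$ of increments of the logarithm. Two agents are *compatible* if, on being given any value for the probability of their overlap, they distribute it in the same way. For Bayesians this is the condition of [3]. Precise definitions are in Section 2.

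**Theorem 1.1.** *Suppose that $n$ pairwise compatible agents have an overlap complex with $H^1(\mathcal X,\mathbb R)=0$. Each of the following conditions guarantees an ur-prior:*

- *(a) the agents use at most two different rules;*
- *(b) all but at most three of the agents use the same rule;*
- *(c) every rule is $2^{-n^2/2}$-Bayesian.*

Our main result is that none of these conditions can be relaxed, apart from the constant in the exponent. A complex is *acyclic* if it has the integral homology of a point.

**Theorem 1.2.** *There are pairwise compatible collections with no ur-prior, using three real-analytic rules and having an acyclic two-dimensional overlap complex, of each of the following kinds:*

- *(a) a collection in which all but four agents are Bayesian;*
- *(b) for every sufficiently large $n$, a collection of $n$ agents whose rules are all $2^{-n^2/C}$-Bayesian, where $C$ is an absolute constant.*

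For unrestricted rules there is still an exact criterion, but it cannot be computed. A group is *left-orderable* if it has a total order invariant under left multiplication.

**Theorem 1.3.** *Every pairwise compatible collection with overlap complex $\mathcal X$ has an ur-prior if and only if no component of $\mathcal X$ has a fundamental group with a nontrivial left-orderable quotient. Whether a given complex guarantees an ur-prior is undecidable, even for complexes with $H_1(\mathcal X,\mathbb Z)=0$. The same is true if the agents are limited to three rules.*

These results limit extensions of [3] in three ways.

First, other degrees or other constant coefficients cannot repair the criterion, because an acyclic complex has the cohomology of a point in all of them.

Second, the criterion is stable under perturbation of Bayes' rule, but only barely. The agents of Theorem 1.2(b) update almost exactly as Bayesians do, yet every prior misses one of their credences by a constant factor (Remark 4.4).

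Finally, the cohomological test runs in polynomial time. That test remains exact for two rules, while for three rules no exact test exists.

Section 2 sets up the model. Section 3 reviews nonabelian cocycles and constructs the group action behind the counterexamples. Section 4 proves the theorems, and Section 5 lists open questions.

### 1.1. Background and related literature

The closest earlier result is that of [3], which built on Biesel's treatment of agents who all give positive probability to one event [2]. Emerson [8] has since studied the complexity of compatibility for succinctly encoded conditionals. These works concern Bayesian conditioning, and we know of no published extension of the criterion to agents with different rules. Separable Bregman rules were characterized axiomatically by Csiszár [5]. For behavioral foundations of updating by minimal change, see [7]. Describing consistency on a network by holonomy is standard; see [9].

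The proof of Theorem 1.1(c) is a quantitative form of the argument behind Thurston's stability theorem [14]. A qualitative bi-Lipschitz version appears in Vergara [15, Proposition 1.2], together with bounds in terms of Kazhdan constants. The perfect group $\Gamma_2$ below and its action on the line are classical [14, 1]. Our small complexes use repeated squaring followed by identification of vertices. Both devices come from Newman's work on torsion in homology [12], where the first is credited to Speyer. The identification uses a coloring bound of Lee and Mitchem [10]. We use these tools to keep an action very close to translations while keeping the complex acyclic.

## 2. Definitions and examples

Let $A=\bigcup_{i\in I}A_i$ be finite, and let $P_i$ be a strictly positive probability mass function on $A_i$. Write $A_{ij}=A_i\cap A_j$. Under this positivity assumption, the *overlap complex* $\mathcal X$ of [3] consists of the nonempty $J\subseteq I$ with $\bigcap_{i\in J}A_i\ne\emptyset$.

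**Definition 2.1 (Update rule).** A *rule* is a family $\varphi=(\varphi_x)_{x\in A}$ of increasing homeomorphisms $(0,\infty)\to\mathbb R$. Let $P$ be positive on a nonempty set $B$, and let $s>0$. Then $U^s(P,B)$ denotes the unique positive function $Q$ on $B$, of total mass $s$, such that
$$\varphi_x(Q(x))-\varphi_x(P(x))\quad\text{is independent of }x\in B.$$

Existence and uniqueness hold because the mass of $Q$ increases continuously from $0$ to $\infty$ with the common difference. By strict convexity, $Q$ minimizes the Bregman divergence
$$\sum_{x\in B}\int_{P(x)}^{Q(x)}\bigl(\varphi_x(y)-\varphi_x(P(x))\bigr)\,dy$$
among positive functions of mass $s$. Thus $U^1(P,B)$ is the result of learning $B$, and $U^s(P,B)$ gives the new credences within $B$ after learning that $B$ has probability $s$.

The *Bayesian* rule $\varphi_x=\log$ gives $U^s(P,B)=sP(\,\cdot\mid B)$. We write $\varphi_{i,x}$ and $U_i^s$ for the rule of agent $i$.

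**Definition 2.2 (Ur-prior).** An *ur-prior* is a positive probability mass function $P$ on $A$ with $U_i^1(P,A_i)=P_i$ for every $i$.

**Definition 2.3 (Pairwise compatibility).** The agents are *pairwise compatible* if
$$U_i^s(P_i,A_{ij})=U_j^s(P_j,A_{ij})$$
whenever $A_{ij}\neq\emptyset$ and $0<s\le1$.

For agents who share a rule, the case $s=1$ implies all the others. For different rules, the case $s=1$ alone is too weak to guarantee an ur-prior even on a single edge.

**Example 2.4.** Agent 1 is Bayesian, with uniform credences on $\{w,x,y\}$. Agent 2 has credences $(1/4,1/8,5/8)$ on $\{x,y,z\}$ and logarithmic scales, except that $\varphi_{2,y}=\frac12\log$.

On learning $\{x,y\}$, both arrive at $(1/2,1/2)$. However, an ur-prior would need $P(x)=P(y)$ for Agent 1, and $(P(x),P(y))=(e^t/4,e^{2t}/8)$ for some $t$ for Agent 2. This forces $P(x)=P(y)=1/2$, leaving no mass for $w$ or $z$.

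As noted in [3], agents with different rules may share a prior without being compatible. We study only the implication from pairwise compatibility to an ur-prior.

**Definition 2.5 (Distortion).** For an increasing map $f$ on an interval, put
$$\operatorname{dist}(f)=\sup_{t\ne t'}\left|\log\frac{f(t)-f(t')}{t-t'}\right|.$$
A rule is *$\varepsilon$-Bayesian* if $\operatorname{dist}(\varphi_x\circ\exp)\le\varepsilon$ for every $x$.

Distortion is subadditive under composition and unchanged by inversion. It vanishes on the translations $T_a(t)=t+a$.

## 3. Introduction to nonabelian cocycles

**Definition 3.1.** Let $G$ be a group. A *$G$-cocycle* on $\mathcal X$ assigns a label $h_{ij}\in G$ to each ordered pair with $\{i,j\}\in\mathcal X$, so that
$$h_{ij}h_{jk}=h_{ik}\qquad\text{whenever }\{i,j,k\}\in\mathcal X.$$
Repeated indices are allowed, so $h_{ii}=1$ and $h_{ji}=h_{ij}^{-1}$. A *change of gauge* replaces $h_{ij}$ by $f_i^{-1}h_{ij}f_j$, where $f_i\in G$. A cocycle is *trivial* if a change of gauge makes all its labels $1$.

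Suppose that $\mathcal X$ is connected, and fix a spanning tree. A change of gauge makes any cocycle equal to $1$ on the tree. Multiplying labels along closed walks identifies these normalized cocycles with the homomorphisms $\pi_1(\mathcal X)\to G$.

For $G=\operatorname{Homeo}_+(\mathbb R)$, a *section* is a family of reals $(t_i)$ with $t_i=h_{ij}(t_j)$ on every edge. A section of a normalized cocycle is a global fixed point of the corresponding action. We therefore want groups with no first homology that act without a fixed point.

For an integer $p\ge2$, set $q=p+1$ and $r=p^2+p+1$, and let
$$\Gamma_p=\langle b,c\mid (bc)^p=b^q=c^r\rangle .$$
The two abelianized relations have determinant $qr-pr-pq=1$, so $\Gamma_p$ is perfect.

**Lemma 3.2.** *The group $\Gamma_p$ acts on $\mathbb R$ by increasing real-analytic diffeomorphisms commuting with $T_\pi$, in such a way that*
$$b=T_{\pi/q},\qquad (bc)^p=b^q=c^r=T_\pi,\qquad \operatorname{dist}(c)\le\frac{19}{pr}.$$

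*Proof.* A matrix $M\in SL_2(\mathbb R)$ acts on rays in the plane, which we parametrize by angle. Its lifts to $\mathbb R$ are real-analytic, commute with $T_\pi$, and have derivative $|M(\cos t,\sin t)|^{-2}$. If $d$ is their distortion, the singular values of $M$ are $e^{\pm d/2}$. Hence the squares of the entries of $M$ sum to $2\cosh d$.

Put $\alpha=\pi/p$, $\beta=\pi/q$ and $\gamma=\pi/r$, so that $\alpha-\beta-\gamma=\pi/(pqr)$. Define $\xi>0$ by
$$\cosh\xi-1=\frac{\cos(\beta+\gamma)-\cos\alpha}{\sin\beta\,\sin\gamma}.$$
The numerator is at most $\alpha\pi/(pqr)$, and the denominator is at least $4/(qr)$. So $\cosh\xi-1\le\pi^2/(4p^2)$, which gives $\sinh\xi\le3/p$.

Let $D$ be a lift of $\operatorname{diag}(e^{\xi/2},e^{-\xi/2})$, and set $b=T_\beta$ and $c=DT_\gamma D^{-1}$. Then $b^q=c^r=T_\pi$, and $c$ lifts
$$\begin{pmatrix}\cos\gamma&-e^{\xi}\sin\gamma\\ e^{-\xi}\sin\gamma&\cos\gamma\end{pmatrix}.$$
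Summing squares shows that $d=\operatorname{dist}(c)$ satisfies $\sinh(d/2)=\sinh\xi\,\sin\gamma$. Therefore $d\le6\pi/(pr)<19/(pr)$.

The map $bc$ lifts a matrix of trace
$$2(\cos\beta\cos\gamma-\cosh\xi\,\sin\beta\sin\gamma)=2\cos\alpha.$$
This matrix is conjugate in $SL_2(\mathbb R)$ to a rotation. So $bc=ET_\rho E^{-1}$ for some lift $E$ and some $\rho$ with $\cos\rho=\cos\alpha$. We have $t<c(t)<t+\pi$, and $E(t)-t$ is bounded, so iterating $bc$ gives $0\le\rho\le\pi+\beta<2\pi-\alpha$. Hence $\rho=\alpha$ and $(bc)^p=T_\pi$. ∎

## 4. Cocycles and ur-priors

### 4.1. Two auxiliary results

The first result turns a cocycle into a collection of agents. Its state space is the one used in [3].

**Lemma 4.1.** *Let $h$ be a $\operatorname{Homeo}_+(\mathbb R)$-cocycle with no section on a finite complex $\mathcal X$. Color the vertices so that $h_{ij}=1$ whenever adjacent vertices $i,j$ have the same color. Then there is a pairwise compatible collection with overlap complex $\mathcal X$ and no ur-prior. Agents of the same color share a rule, those of the first color are Bayesian, and every $\varphi_{i,x}\circ\exp$ is a label of $h$.*

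*Proof.* Let $A$ be the set of simplices of $\mathcal X$, and let $A_i=\{\sigma:i\in\sigma\}$. These sets have overlap complex $\mathcal X$. In each $\sigma$, choose a vertex $v(\sigma)$, of the first color if possible.

The rule of a given color has scale $h_{i,v(\sigma)}\circ\log$ at $\sigma$ if $\sigma$ contains a vertex $i$ of that color, and scale $\log$ otherwise. The hypothesis on colors makes this independent of the choice of $i$. The first color receives the Bayesian rule, and
$$\varphi_{i,\sigma}=h_{ij}\circ\varphi_{j,\sigma}\qquad(i,j\in\sigma).\tag{1}$$

Set $P_i(\sigma)=\varphi_{i,\sigma}^{-1}(y_i)$, with $y_i\in\mathbb R$ chosen to give total mass $1$. For any $s>0$, the function $U_i^s(P_i,A_{ij})$ has the form $\sigma\mapsto\varphi_{i,\sigma}^{-1}(t)$. By (1), it equals $\sigma\mapsto\varphi_{j,\sigma}^{-1}(h_{ji}(t))$, so it is also $U_j^s(P_j,A_{ij})$. This proves compatibility.

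If $P$ were an ur-prior, then $t_i=\varphi_{i,\sigma}(P(\sigma))$ would not depend on $\sigma\in A_i$. By (1) with $\sigma=\{i,j\}$, the family $(t_i)$ would be a section. ∎

In the opposite direction we obtain only germs, because compatibility is assumed only for $s\le1$. For $\omega\in\{0,-\infty\}$, let $\mathcal G_\omega$ be the group of germs at $\omega$ of increasing homeomorphisms $(\omega,a)\to(\omega,a')$. Both groups are isomorphic to the group of germs at $+\infty$ of increasing homeomorphisms of $\mathbb R$. That group is left-orderable, by a result of Navas (see [11]). In particular, $\mathcal G_\omega$ is torsion-free.

**Lemma 4.2.** *Suppose that a pairwise compatible collection has no ur-prior. Then some component of $\mathcal X$ carries a nontrivial $\mathcal G_\omega$-cocycle $h$, for some $\omega\in\{0,-\infty\}$, with these properties:*

- *(i) if $i$ and $j$ share a rule, then $h_{ij}$ is the germ of a translation;*
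- *(ii) if both rules are $\varepsilon$-Bayesian, then $h_{ij}$ has a representative of distortion at most $2\varepsilon$.*

*Proof.* For $t\in\mathbb R$ and $x\in A_i$, put
$$w_i(t)(x)=\varphi_{i,x}^{-1}\bigl(\varphi_{i,x}(P_i(x))+t\bigr).$$
A *solution* on a component of $\mathcal X$ is a family $(t_i)$, indexed by its vertices, for which the functions $w_i(t_i)$ agree on overlaps. Its *mass* is the total mass of the function obtained by gluing them.

If $\mathcal X$ has $k$ components and each has a solution of mass $1/k$, these solutions combine to give an ur-prior. We may therefore fix a component with no solution of mass $1/k$.

*A last solution.* Each $w_i(t)(x)$ is strictly increasing in $t$. By connectedness, any two distinct solutions are thus strictly ordered in the same direction in every coordinate. Let $\mu$ be the supremum of the solution masses below $1/k$, with $\mu=0$ if there are none.

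If $\mu>0$, a bounded monotone limit gives a solution $(t_i^*)$ of mass $\mu$. If $\mu=0$, put $t_i^*=-\infty$ and $w_i(t_i^*)=0$. In both cases $\mu<1/k\le1$.

*Transition maps.* For $A_{ij}\neq\emptyset$, let $m_{ij}(t)=\sum_{x\in A_{ij}}w_i(t)(x)$, and define $h_{ij}=m_{ij}^{-1}\circ m_{ji}$. This is an increasing homeomorphism of $\mathbb R$ that sends $t_j^*$ to $t_i^*$.

For $t>t_j^*$ sufficiently near $t_j^*$, we have $m_{ji}(t)<1$. Compatibility then gives
$$w_i(h_{ij}(t))=w_j(t)\quad\text{on }A_{ij}.\tag{2}$$
For a triangle $\{i,j,l\}$, evaluating (2) at a point of $A_i\cap A_j\cap A_l$ gives $h_{ij}h_{jl}=h_{il}$ near $t_l^*$.

Equation (2) also says that, near $t_j^*$ and for any $x\in A_{ij}$,
$$h_{ij}(t)=\varphi_{i,x}\circ\varphi_{j,x}^{-1}\bigl(t+\varphi_{j,x}(P_j(x))\bigr)-\varphi_{i,x}(P_i(x)).$$
This proves (i) and (ii). If $\mu>0$, translate each parameter so that $t_i^*=0$, which preserves both properties. The germs of the $h_{ij}$ now form a $\mathcal G_\omega$-cocycle.

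*Nontriviality.* Suppose that $h_{ij}=f_if_j^{-1}$ in $\mathcal G_\omega$. By (2), the family $(f_i(t))$ is a solution for every $t>\omega$ near $\omega$. Its mass exceeds $\mu$ and tends to $\mu$ as $t\downarrow\omega$. This contradicts the definition of $\mu$. ∎

### 4.2. Where the criterion survives

Parts (a) and (b) of Theorem 1.1 rest on the following lemma. It assembles a real cocycle from two abelian pieces, even when the labels between the pieces do not commute.

**Lemma 4.3.** *Let $G_1,G_2$ be subgroups of a group $G$, with injective homomorphisms $\tau_1:G_1\to\mathbb R$ and $\tau_2:G_2\to\mathbb R$. Suppose that for each $\theta\in G$ there is a real number $\kappa(\theta)\ne0$ such that*
$$\tau_1(\theta b\theta^{-1})=\kappa(\theta)\,\tau_2(b)\qquad(b\in G_2\cap\theta^{-1}G_1\theta).\tag{3}$$
*Let $\mathcal X$ be connected, with $H^1(\mathcal X,\mathbb R)=0$, and color its vertices red and blue. If a $G$-cocycle has its red–red labels in $G_1$ and its blue–blue labels in $G_2$, then it is trivial.*

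*Proof.* Call the components of the graph of monochromatic edges *blocks*. Orient every mixed edge from red to blue. A triangle has either zero or two mixed edges. The relation of lying in a common triangle generates an equivalence relation on mixed edges, whose classes we call *walls*.

All edges of a wall join the same two blocks. So the blocks and walls are the vertices and edges of a connected multigraph $\Lambda$. The indicator of a wall $W$, extended antisymmetrically, is a real cocycle. A cycle of $\Lambda$ through $W$ would lift to a closed walk on which this cocycle sums to $\pm1$. Since $H^1=0$, it follows that $\Lambda$ is a tree.

Let $\theta_W$ be the label of a chosen edge of $W$. Because $\Lambda$ is a tree, there are nonzero reals $\lambda_i$, constant on blocks, with
$$\lambda_j=\kappa(\theta_W)\lambda_i\qquad\text{for }(i,j)\in W.$$

We now define a real cochain $g$. On red edges put $g(i,i')=\lambda_i\tau_1(h_{ii'})$, and on blue edges put $g(j,j')=\lambda_j\tau_2(h_{jj'})$. For $(i,j)\in W$, the cocycle identities along a chain of triangles give $h_{ij}=a\theta_Wb$ with $a\in G_1$ and $b\in G_2$. Put
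$$g(i,j)=-g(j,i)=\lambda_i\tau_1(a)+\lambda_j\tau_2(b).$$
If also $h_{ij}=a'\theta_Wb'$, then $a'^{-1}a=\theta_Wb'b^{-1}\theta_W^{-1}$. By (3),
$$\lambda_i\bigl(\tau_1(a)-\tau_1(a')\bigr)=\lambda_j\bigl(\tau_2(b')-\tau_2(b)\bigr),$$
so $g$ is well defined.

The cochain $g$ satisfies the cocycle identity on monochromatic triangles. It does so on the others because $h_{i'j}=h_{i'i}h_{ij}$ and $h_{ij'}=h_{ij}h_{jj'}$. Since $H^1=0$, it sums to zero on every closed walk.

By injectivity of $\tau_1$ and $\tau_2$, the labels on any closed walk inside a block multiply to $1$. A change of gauge therefore makes all monochromatic labels $1$. The cocycle identity then makes $h$ constant on each wall. As $\Lambda$ is a tree, a further change of gauge, constant on blocks, makes every label $1$. ∎

*Proof of Theorem 1.1.* Suppose that there is no ur-prior. Replace $\mathcal X$ by the component given by Lemma 4.2, and let $h$ be its cocycle. In each case we show that $h$ is trivial, which is a contradiction.

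Let $\mathcal T\le\mathcal G_\omega$ be the group of germs of translations, embedded in $\mathbb R$ by translation length. It is the trivial group when $\omega=0$.

(a) Color the agents by their rules, and take $G_1=G_2=\mathcal T$. Conjugation by $\theta$ preserves the property of moving all points near $\omega$ to the right. It thus induces an order-preserving homomorphism from a subgroup of $\mathbb R$ into $\mathbb R$. Every such homomorphism is multiplication by a positive constant. So (3) holds, and Lemma 4.3 applies.

(b) Color the exceptional agents blue and the others red. The blue graph has at most three vertices. After a change of gauge at those vertices, at most one blue edge has a label $\zeta\ne1$.

Take $G_1=\mathcal T$ and $G_2=\langle\zeta\rangle$, with $G_2$ trivial if there is no such edge. Since $\mathcal G_\omega$ is torsion-free, $G_2$ embeds in $\mathbb R$. The two maps $b\mapsto\tau_1(\theta b\theta^{-1})$ and $b\mapsto\tau_2(b)$ in (3) are injective homomorphisms from a cyclic group to $\mathbb R$, so they are proportional. Lemma 4.3 applies again.

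(c) We may assume that $n\ge2$. Put $\varepsilon=2^{-n^2/2}$. Fix a spanning tree and choose germs $f_i$ with $h_{ij}f_j=f_i$ on its edges. For $t>\omega$ near $\omega$, put $t_i=f_i(t)$. Order the vertices and define
$$d(i,j)=h_{ij}(t_j)-t_i\qquad(i<j).$$
This real cochain vanishes on the tree. On a triangle $i<j<k$, Lemma 4.2(ii) gives
$$d(i,k)=h_{ij}\bigl(t_j+d(j,k)\bigr)-t_i=d(i,j)+(1+\eta)\,d(j,k),$$
where $|\eta|\le e^{2\varepsilon}-1\le3\varepsilon$. Writing $\delta d(i,j,k)=d(j,k)-d(i,k)+d(i,j)$, we obtain
$$\|\delta d\|_\infty\le3\varepsilon\|d\|_\infty .$$

Let $N\le\binom{n-1}{2}$ be the number of edges outside the tree. Because $H^1=0$, the map $\delta$ is injective on cochains that vanish on the tree. Its matrix therefore has an invertible $N\times N$ submatrix. This submatrix has determinant at least $1$ in absolute value, and each row has at most three nonzero entries, all $\pm1$.

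Replacing a column by a vector with entries in $[-1,1]$ leaves every row with Euclidean norm at most $2$. Cramer's rule and Hadamard's inequality give $\|d\|_\infty\le2^N\|\delta d\|_\infty$. Since
$$3\varepsilon\,2^N\le3\cdot2^{1-3n/2}<1,$$
we conclude that $d=0$. This holds for all $t$ near $\omega$, so $h_{ij}f_j=f_i$ on every edge, and $h$ is trivial. ∎

When $H^1\ne0$, the Bayesian counterexamples of [3] are finite and positive. So $H^1=0$ is the exact criterion in each of the three classes.

### 4.3. Where the criterion fails

*Proof of Theorem 1.2(a).* Start with the graph on vertices $y_1,\dots,y_4$ that has every edge except $y_3y_4$. Its fundamental group is free on two generators, which we call $b$ and $c$.

Represent each of the two relators of $\Gamma_2$ by a closed edge walk $(v_k)_{k\in\mathbb Z/\ell}$ with $\ell\ge3$. For each walk, add new vertices $o$ and $u_k$, and the triangles
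$$\{v_k,v_{k+1},u_k\},\qquad\{u_{k-1},u_k,v_k\},\qquad\{o,u_{k-1},u_k\}.$$
This attaches a disc along the walk.

The resulting simplicial complex $\mathcal X$ has fundamental group $\Gamma_2$ and Euler characteristic $1$. Since $\Gamma_2$ is perfect, $H_1(\mathcal X,\mathbb Z)=0$. The free abelian group $H_2(\mathcal X,\mathbb Z)$ then has rank zero, so $\mathcal X$ is acyclic.

Choose a spanning tree containing $y_1y_3$, $y_2y_4$ and all the edges $ou_k$. The action of Lemma 3.2 defines a normalized cocycle. It has no section, because $b$ has no fixed point. Its labels on the edges $u_{k-1}u_k$ are $1$, by the triangles at $o$.

Give all new vertices the first color, $y_1,y_3$ the second, and $y_2,y_4$ the third. Every monochromatic edge has label $1$, so Lemma 4.1 gives the required agents. ∎

*Proof of Theorem 1.2(b).* Let $p=2^m$ with $m\ge2$. We realize the action of $\Gamma_p$ on a complex with $O(\sqrt m)$ vertices.

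*Step 1: a presentation with short relations.* Take generators $a_0,\dots,a_m$, $b_0,\dots,b_m$, $c_0,\dots,c_{2m}$ and $f$. Impose the relations
$$a_{k+1}=a_ka_k,\quad b_{k+1}=b_kb_k\quad(0\le k<m),\qquad c_{k+1}=c_kc_k\quad(0\le k<2m),$$
$$a_0=b_0c_0,\qquad f=c_mc_0,\qquad a_m=b_mb_0,\qquad a_m=c_{2m}f.$$
Eliminating all generators except $b=b_0$ and $c=c_0$ recovers $\Gamma_p$.

There are $M=4m+4$ generators and $M$ relations, and each generator occurs at most four times. Each generator is a positive word in $b,c$ with at most $r$ occurrences of $c$. By Lemma 3.2, it acts with distortion at most $19\cdot2^{-m}$.

*Step 2: an acyclic complex.* For each generator $x$, take a separate oriented edge labeled $x$. For each relation $z=xy$, take a separate triangle with labels $h_{ij}=x$, $h_{jk}=y$ and $h_{ik}=z$.

Join each of these three sides to the edge of its generator by a strip. If the side is $(u_0,v_0)$ and the generator edge is $(u_2,v_2)$, both labeled $x$, add new vertices $u_1,v_1$ and the triangles
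$$\{u_k,v_k,v_{k+1}\},\qquad\{u_k,u_{k+1},v_{k+1}\}\qquad(k=0,1).$$
Label each new edge from a $u$-vertex to a $v$-vertex by $x$. Call the four edges $u_ku_{k+1}$ and $v_kv_{k+1}$ *rails*, and label them $1$. The result is a complex $\mathcal Y$ with $O(m)$ vertices and bounded degree.

Form $\mathcal Y^+$ by joining a new vertex $o$ to every vertex, with label $1$, and adding the triangle spanned by $o$ and each rail. The labels form a $\Gamma_p$-cocycle.

Collapse the tree of edges at $o$. In the resulting presentation of $\pi_1(\mathcal Y^+)$, the triangles at $o$ kill the rails. The strips identify all edges carrying the same generator, and the remaining triangles impose the relations of Step 1. Hence $\pi_1(\mathcal Y^+)=\Gamma_p$.

The collapsed complex has one vertex, $M(1+3+21)$ edges and $M(1+12+12)$ faces. Its Euler characteristic is $1$, so it is acyclic as in part (a).

*Step 3: three colors.* Color $\mathcal Y$ with three colors so that every edge other than a rail has differently colored ends. To do so, first color the separate edges and triangles properly. Each remaining vertex meets only two edges that are not rails, so the coloring extends greedily. Give $o$ the first color.

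*Step 4: fewer vertices.* Let $\mathcal Y$ have $V$ vertices and maximum degree $\Delta$, and put $L=\lceil\sqrt V\rceil$. We assign a *name* to each vertex of $\mathcal Y$ so that adjacent vertices have different names and distinct edges have distinct unordered pairs of names.

Name the vertices one at a time, avoiding:

- names already used $L$ times, of which there are at most $L$;
- names of vertices within distance two, of which there are at most $\Delta^2$;
- names already paired, on some edge, with the name of a neighbor, of which there are at most $L\Delta^2$.

These restrictions maintain both requirements. So $L+\Delta^2+L\Delta^2+1=O(\sqrt m)$ names suffice.

Identify vertices that have the same name and the same color, keeping $o$ separate. Let $\mathcal X$ be the simplicial image of $\mathcal Y^+$. No two edges of $\mathcal Y$ are identified, and consequently no two triangles of $\mathcal Y^+$ are identified. Collapsing the edges at $o$ thus gives the same cell complex as before, so $\mathcal X$ is acyclic. The cocycle and the coloring descend to $\mathcal X$, and every monochromatic edge has label $1$.

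*Step 5: the agents.* Let the labels act on $\mathbb R$ as in Lemma 3.2. A section would be constant, because of the edges at $o$. Its value would then be fixed by the translation $b_0$, which is impossible. Lemma 4.1 gives a counterexample with three real-analytic rules, all $19\cdot2^{-m}$-Bayesian, and at most $K\sqrt m$ agents for an absolute constant $K$.

Given a large $n$, take $m=\lfloor n^2/K^2\rfloor$. Before applying the lemma, attach pendant edges labeled $1$ until there are exactly $n$ vertices. The theorem follows with $C=2K^2$. ∎

**Remark 4.4.** The failure in part (b) is not marginal. Put $\varepsilon=19\cdot2^{-m}$. Each function $\varphi_{i,x}(e^t)-t$ is $\pi$-periodic with derivative $O(\varepsilon)$, so it is within $O(\varepsilon)$ of a constant. Hence
$$U_i^1(P,B)(x)=e^{O(\varepsilon)}P(x\mid B)$$
uniformly over all agents, positive priors, events and states.

Now take the edge $(u,v)$ of the generator $a_m=T_\pi$. For any positive prior $P$, put $t_i(\sigma)=\varphi_{i,\sigma}(P(\sigma))$. By (1),
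$$[t_u(uv)-t_u(ou)]+[t_o(ou)-t_o(ov)]+[t_v(ov)-t_v(uv)]=\pi.$$
One bracket is at least $\pi/3$. For the corresponding agent $i$, let $Q=U_i^1(P,A_i)$. The difference $\varphi_{i,\sigma}(Q(\sigma))-\varphi_{i,\sigma}(P_i(\sigma))$ equals $t_i(\sigma)$ plus a constant. So some state satisfies
$$\left|\log\frac{Q(\sigma)}{P_i(\sigma)}\right|\ge e^{-\varepsilon}\,\frac{\pi}{6}.$$

### 4.4. No computable replacement

*Proof of Theorem 1.3.* Suppose that a compatible collection has no ur-prior. Lemma 4.2 gives a nontrivial homomorphism from the fundamental group of a component to $\mathcal G_\omega$. Its image is a nontrivial left-orderable quotient.

Conversely, every countable left-orderable group embeds in $\operatorname{Homeo}_+(\mathbb R)$ [13, Proposition 1.1.8]. If the group is nontrivial, restrict its action to a component of the complement of the global fixed set. This gives an action on a line with no global fixed point. A nontrivial left-orderable quotient therefore yields a cocycle with no section, which we extend by $1$ over the other components of $\mathcal X$. Lemma 4.1, applied with any proper coloring, gives a counterexample.

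The barycentric subdivision of a two-dimensional complex is properly three-colored by dimension. On such complexes, the same criterion is thus exact for three rules. From any finite presentation we can construct such a complex with the presented fundamental group. It remains to show that no algorithm decides whether a finitely presented perfect group has a nontrivial left-orderable quotient.

We adapt Kuznetsov's classical argument for the word problem in simple groups, using two published results:

- There is a finitely presented left-orderable group $H$ with unsolvable word problem (Bludov and Glass [4]).
- Every countable left-orderable group embeds in a finitely generated left-orderable simple group (Darbinyan and Steenbock [6, Theorem 1]).

Embed $H$ in such a simple group $S$. Choose a finite generating set $Z$ of $S$ containing the generators of $H$. Let $R$ consist of the defining relations of $H$, together with relations true in $S$ that express each element of $Z$ as a product of commutators.

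Let $w$ be a word in the generators of $H$. Enumerate all tuples $E=(E_z)_{z\in Z}$ of formal products of conjugates of $w^{\pm1}$ by words in $Z$, and put
$$G_{w,E}=\langle Z\mid R,\ z=E_z\ (z\in Z)\rangle.$$
All these groups are perfect. If $w=1$ in $H$, they are all trivial. If $w\ne1$, then $w$ normally generates $S$, so some $G_{w,E}$ surjects onto $S$.

The supposed algorithm would therefore certify $w\ne1$ whenever it holds. Enumerating consequences of the relations of $H$ certifies $w=1$ whenever that holds. Together these procedures would solve the word problem of $H$, a contradiction. ∎

## 5. Directions for future work

The counterexamples use scales that depend on the state. We do not know whether $H^1=0$ suffices for arbitrarily many rules when each agent applies one scale to all states.

Theorems 1.1(c) and 1.2(b) determine the order of the logarithm of the tolerated distortion, but not its leading constant. The proof of Theorem 1.1(c) uses only a determinant bound for the coboundary matrix. This suggests a connection with the largest torsion in the homology of a complex on $n$ vertices [12].

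Finally, we have assumed finite state spaces and scales that tend to $-\infty$ at probability zero. The second assumption excludes Euclidean updating, which can assign probability zero to a state that the evidence has not ruled out. It would be interesting to know whether the thresholds of two rules and three exceptional agents persist for such rules.
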